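# Duality Results for Nonlinear Minimax Location Problems with Nonconvex Costs and Infinitely Many Demand Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wanka and Wilfer proved strong duality for constrained minimax location problems with continuous gauges, finitely many demand points and convex nondecreasing costs. We remove the convexity of the costs and characterize when equality of the optimal values extends to infinitely many points. For finitely many points and right-continuous nondecreasing costs, strong duality holds for a dual problem which is equivalent to theirs in the convex case. For an arbitrary bounded family of points, with gauges dominated by finitely many of them, the optimal values agree for all convex constraint sets and all equicontinuous, unbounded, nondecreasing costs if and only if a certain triangular configuration is absent. The dual supremum need not be attained in this case. For the norm of a Banach space we express the condition in the bidual. It holds in reflexive, L-embedded and stable spaces, in particular in $L^1$, and it fails in every space that is not weakly sequentially complete. For norms and linear costs with bounded positive weights and non-negative set-up costs, the primal value is at most three times the dual value. Every nonreflexive Banach space has an equivalent norm for which the factor three is reached.

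**Key words:** Minimax Location Problems, Gauges, Nonconvex Costs, Duality Gap, Optimality Conditions, Weak Sequential Completeness.

## 1 Introduction

In a minimax location problem a facility is placed so that the largest cost of serving a demand point is as small as possible. Wanka and Wilfer [18] studied the model

$$\inf_{x\in S}\ \sup_{t\in T}\ \{h_t(\gamma_{C_t}(x-p_t))+a_t\},$$

where $S$ is a closed convex subset of a Fréchet space, the $\gamma_{C_t}$ are continuous gauges and the $a_t$ are set-up costs. Their main results, Theorems 3.1 and 3.2 in [18], give strong duality and optimality conditions when $T$ is finite and the $h_t$ are convex and nondecreasing. Later work treats several facilities [19], perturbed minimal time functions [7] and general product norms [4], again with finitely many demand terms and a convex objective. These assumptions exclude economies of scale, which lead to concave costs, and demand that fills a region.

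Both restrictions have been relaxed in more special settings. Frenk, Gromicho and Zhang [5] give stationarity conditions and algorithms for quasiconvex location models in finite dimensions. Infinite convex systems can be reduced to finite ones under compactness assumptions (see [2] for finite dimensions), and this covers the norms of reflexive spaces. For $S=X$ the reduction is a question about intersections of balls (see [6]). Relaxations of general infinite convex programs in the bidual are studied in [3]. To our knowledge, it has not been determined for which gauges or norms the duality of [18] extends to infinitely many points and arbitrary convex constraints.

We prove the following.

- For finite $T$, strong duality holds for all right-continuous nondecreasing costs (Theorem 3.1). For convex costs this gives back the duality theorem of [18].
- Let $T$ be arbitrary, the points bounded and the gauges dominated by finitely many of them. The optimal values agree for all convex $S$ and all equicontinuous, unbounded, nondecreasing costs exactly when the data contain no *ladder*, an explicit triangular array of points and functionals (Theorem 4.1).
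- For the norm of a Banach space, the absence of ladders is equivalent to an approximation property in the bidual (Theorem 4.2). It holds in many nonreflexive spaces, such as all closed subspaces of $L^1$, where no compactness is asked of $S$ or of the demand set (Corollary 4.2).
- A gap occurs in every Banach space that is not weakly sequentially complete (Theorem 4.3). For norms, bounded positive weights and non-negative set-up costs, the largest possible ratio of the two values is $3$ (Theorem 4.4).

Our dual problem rests on the idea of surrogate duality from quasiconvex programming [12]. Deriving minimax statements from a combinatorial lemma and iterated limits goes back to Pták [14] and Simons [16], and ladders are modelled on the triangular arrays of James [10]. Unlike the classical double limit condition, a ladder uses distances on one side of the diagonal and linear functionals on the other. This makes the criterion necessary as well as sufficient.

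Section 2 collects the tools and introduces the dual problem. Section 3 deals with finitely many demand points. Section 4 treats arbitrary families, first with gauges and then with norms.

## 2 Preliminaries

### 2.1 Elements of convex and functional analysis

Let $X$ be a real Hausdorff locally convex space, for instance a Fréchet space, with topological dual $X^*$. For a closed convex set $C\subseteq X$ with $0\in\operatorname{int}C$, the gauge and the dual gauge are

$$\gamma_C(x)=\inf\{\lambda>0:x\in\lambda C\},\qquad \sigma_C(z)=\sup_{x\in C}\langle z,x\rangle .$$

The gauge is finite, continuous and sublinear, and $\sigma_C(z)>0$ for $z\ne0$. Moreover,

$$\gamma_C(x)=\max_{\sigma_C(z)\le1}\langle z,x\rangle,\qquad \langle z,x\rangle\le\sigma_C(z)\gamma_C(x)\ \text{ whenever }\sigma_C(z)<+\infty. \tag{1}$$

If $X$ is a Banach space, $B_X$ denotes its closed unit ball and $X$ is regarded as a subspace of $X^{**}$. We use four classical results. The first can be found in [17] and the others, in which $X$ is a Banach space, in [13].

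- *Mazur–Orlicz theorem.* If $q$ is a sublinear functional on a vector space and $A$ is a non-empty convex set, there is a linear functional $z\le q$ with $\inf_Az=\inf_Aq$.
- *Goldstine's theorem.* $B_X$ is weak\* dense in $B_{X^{**}}$.
- *Helly's lemma.* If $\varphi$ is a linear functional on a finite-dimensional subspace $E\subseteq X^{**}$ and $\eta>0$, then some $z\in X^*$ with $\|z\|\le(1+\eta)\|\varphi\|$ agrees with $\varphi$ on $E$.
- *James' criterion* [10]. If $X$ is not reflexive, there are bounded sequences $(u_k)$ in $X$ and $(f_j)$ in $X^*$ such that $\langle f_j,u_k\rangle=1$ for $j\le k$ and $\langle f_j,u_k\rangle=0$ for $j>k$.

We also need Pták's lemma [14], and we recall its standard proof.

**Lemma 2.1.** *Let $\mathcal B$ be a family of finite subsets of $\mathbb N$ which is closed under taking subsets, and let $\delta>0$. Assume that every finitely supported probability measure $\lambda$ on $\mathbb N$ satisfies $\lambda(B)\ge\delta$ for some $B\in\mathcal B$. Then there is an infinite subset of $\mathbb N$ all of whose finite subsets belong to $\mathcal B$.*

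**Proof.** Otherwise $\mathcal B$ is a closed, hence compact, subset of $\{0,1\}^{\mathbb N}$. The coordinate functions are uniformly bounded and tend to zero pointwise on $\mathcal B$, so they tend to zero weakly in $C(\mathcal B)$. By Mazur's theorem, some convex combination of them has supremum norm less than $\delta$. This contradicts the assumption. □

### 2.2 The location problem and its dual

Let $T$ be a non-empty index set and $S\subseteq X$ a non-empty convex set. For each $t\in T$ we are given

- a demand point $p_t\in X$ and a set-up cost $a_t\in\mathbb R$,
- a closed convex set $C_t$ with $0\in\operatorname{int}C_t$, with gauge $\gamma_t$ and dual gauge $\sigma_t$,
- a nondecreasing, right-continuous function $h_t:\mathbb R_+\to\mathbb R$.

With $d_t(x):=\gamma_t(x-p_t)$ and $H_t:=h_t+a_t$, the primal problem is

$$(P_T)\qquad \inf_{x\in S}F(x),\qquad F(x):=\sup_{t\in T}H_t(d_t(x)).$$

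A pair $(I,z)$ is *dual feasible* if $I\subseteq T$ is finite and non-empty and $z=(z_t)_{t\in I}\in(X^*)^I$ satisfies $\sigma_t(z_t)<+\infty$ for all $t\in I$. For such a pair put

$$\ell(z):=\inf_{x\in S}\sum_{t\in I}\langle z_t,x-p_t\rangle,$$

$$\Theta(I,z):=\inf\Big\{\max_{t\in I}H_t(r_t):\ r\in\mathbb R_+^I,\ \sum_{t\in I}\sigma_t(z_t)r_t\ge\ell(z)\Big\}. \tag{2}$$

The dual problem is

$$(D_T)\qquad \sup\{\Theta(I,z):(I,z)\text{ dual feasible}\}.$$

Optimal values are denoted by $v(\cdot)$. For $x\in S$, the vector with entries $r_t=d_t(x)$ is feasible in (2) by (1). Hence weak duality, $v(D_T)\le v(P_T)$, always holds.

The next lemma relates $(D_T)$ to the conjugate dual of [18]. We write $\Lambda_I$ for the unit simplex in $\mathbb R^I$ and $g^*(u)=\sup_{r\ge0}\{ur-g(r)\}$.

**Lemma 2.2.** *If the $h_t$ are convex, then every dual feasible pair satisfies*

$$\Theta(I,z)=\max_{s\ge0,\ \lambda\in\Lambda_I}\Big\{\ell(sz)-\sum_{t\in I}\big[(\lambda_th_t)^*(\sigma_t(sz_t))-\lambda_ta_t\big]\Big\}.$$

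**Proof.** If $z=0$ or $\ell(z)=-\infty$, both sides equal $\max_{t\in I}H_t(0)$. Otherwise $\Theta(I,z)$ is the finite value of the convex program

$$\inf\Big\{c:\ c\in\mathbb R,\ r\in\mathbb R^I_+,\ H_t(r_t)\le c\ (t\in I),\ \ell(z)\le\sum_{t\in I}\sigma_t(z_t)r_t\Big\}.$$

Slater's condition holds because some $\sigma_t(z_t)$ is positive. Lagrange duality, with multipliers $\lambda_t$ and $s$, gives the formula. □

**Remark 2.1.** The dual in [18], in the version of Remark 3.2 there, maximizes

$$\ell(z)-\sum_t\big[(\lambda_th_t)^*(u_t)-\lambda_ta_t\big]$$

over $\lambda$ in the simplex and $\sigma_t(z_t)\le u_t$. The conjugates are nondecreasing, so one may take $u_t=\sigma_t(z_t)$. For convex costs, $(D_T)$ therefore has the same value as that dual taken over all finite subsets of $T$, and one is solvable if and only if the other is. All duality statements below thus apply to the dual of [18] whenever the costs are convex. In particular, for $h_t(r)=w_tr$ with $w_t>0$,

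$$v(D_T)=\sup\Big\{\ell(z)+\sum_{t\in I}\lambda_ta_t:\ I\subseteq T\text{ finite},\ \lambda\in\Lambda_I,\ \sigma_t(z_t)\le\lambda_tw_t\ (t\in I)\Big\}. \tag{3}$$

## 3 Duality results for finitely many demand points with nonconvex costs

In this section $T$ is finite, and the costs are only assumed to be nondecreasing and right-continuous.

**Theorem 3.1.** *(strong duality) For finite $T$ one has $v(P_T)=v(D_T)$, and $(D_T)$ has an optimal solution.*

**Proof.** The number $v:=v(P_T)$ is finite and at least $\max_tH_t(0)$. In the case of equality, $(T,0)$ is dual optimal with value $v$.

Let $v>\max_tH_t(0)$. By monotonicity and right continuity,

$$\{r\ge0:H_t(r)<v\}=[0,\rho_t)\quad\text{for some }\rho_t\in(0,+\infty].$$

The open convex set $L:=\{r\in\mathbb R^T:r_t<\rho_t\text{ for all }t\}$ is therefore disjoint from the convex set

$$A:=\{r\in\mathbb R^T:\text{ there is }x\in S\text{ with }d_t(x)\le r_t\text{ for all }t\}.$$

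We separate these sets. Since $A+\mathbb R^T_+=A$, this yields $\mu\in\mathbb R_+^T\setminus\{0\}$ with

$$\sum_t\mu_tr_t<\inf_{x\in S}\sum_t\mu_td_t(x)\qquad\text{for all }r\in L. \tag{4}$$

Apply the Mazur–Orlicz theorem on $X^T$ to $q(y)=\sum_t\mu_t\gamma_t(y_t)$ and the convex set $\{(x-p_t)_{t\in T}:x\in S\}$. The resulting functional is continuous, because $q$ is. We obtain $z\in(X^*)^T$ with

$$\sigma_t(z_t)\le\mu_t\quad(t\in T),\qquad \ell(z)=\inf_{x\in S}\sum_t\mu_td_t(x). \tag{5}$$

If $r$ is feasible in (2) for $(T,z)$, then $\sum_t\mu_tr_t\ge\ell(z)$. By (4) and (5) we have $r\notin L$, so $\max_tH_t(r_t)\ge v$. Thus $\Theta(T,z)\ge v$, and weak duality finishes the proof. □

A point $\bar x\in S$ with $F(\bar x)=\max_tH_t(0)$ is obviously optimal. The next theorem deals with the other points.

**Theorem 3.2.** *(optimality conditions) Let $T$ be finite.*

*(a) Let $\bar x$ solve $(P_T)$. Assume that $F(\bar x)>\max_tH_t(0)$ and that each $H_t$ takes the value $F(\bar x)$ at most once. Then there is a dual feasible pair $(\bar I,\bar z)$, with $\bar z_t\neq0$ for all $t\in\bar I$, such that*

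*(i) $H_t(d_t(\bar x))=F(\bar x)$ for $t\in\bar I$,*

*(ii) $\langle\bar z_t,\bar x-p_t\rangle=\sigma_t(\bar z_t)\,d_t(\bar x)$ for $t\in\bar I$,*

*(iii) $\sum_{t\in\bar I}\langle\bar z_t,x-\bar x\rangle\ge0$ for all $x\in S$.*

*(b) If $\bar x\in S$ and a dual feasible pair $(\bar I,\bar z)$ with all $\bar z_t\ne0$ satisfy (i)–(iii), then $\bar x$ solves $(P_T)$ and $(\bar I,\bar z)$ solves $(D_T)$.*

**Proof.** (a) Take $\rho$, $\mu$ and $z$ from the previous proof and put $\bar I=\{t:\mu_t>0\}$. By (5), $z_t=0$ outside $\bar I$. Let $\bar z$ be the restriction of $z$ to $\bar I$. We have $d_t(\bar x)\le\rho_t$, since otherwise $H_t$ would equal $F(\bar x)$ on the whole interval $[\rho_t,d_t(\bar x)]$. By (4), $\rho_t$ is finite for $t\in\bar I$, and (1), (4) and (5) give

$$\sum_{t\in\bar I}\mu_t\rho_t\le\ell(\bar z)\le\sum_{t\in\bar I}\langle\bar z_t,\bar x-p_t\rangle\le\sum_{t\in\bar I}\sigma_t(\bar z_t)d_t(\bar x)\le\sum_{t\in\bar I}\mu_t\rho_t .$$

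So all these inequalities are equalities. The second gives (iii) and the third gives (ii). The last gives $\sigma_t(\bar z_t)=\mu_t>0$ and $d_t(\bar x)=\rho_t$ for $t\in\bar I$. Hence $\bar z_t\neq0$ and (i) holds.

(b) By (ii) and (iii), $\ell(\bar z)=\sum_{t\in\bar I}\sigma_t(\bar z_t)d_t(\bar x)$, and all the coefficients $\sigma_t(\bar z_t)$ are positive. Every $r$ feasible in (2) therefore satisfies $r_t\ge d_t(\bar x)$ for some $t\in\bar I$. By (i), $\Theta(\bar I,\bar z)\ge F(\bar x)$. Now use weak duality. □

**Remark 3.1.** In (a), the second assumption follows from the first when each $h_t$ is convex or strictly increasing.

**Remark 3.2.** Theorem 3.1 also applies to perturbed distances $\inf_y\{\gamma_t(x-y)+f_t(y)\}$ with proper convex $f_t\ge0$ (compare [7]). One works in $X\times(X\times\mathbb R)^T$ with the feasible set $S\times\prod_t\operatorname{epi}f_t$, the gauges $\gamma_t(x-y_t)+\max\{s_t,0\}$ and all demand points at the origin. Monotonicity and right continuity of the costs show that the optimal value is unchanged.

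**Example 3.1.** Let $X=S=\mathbb R$ with the absolute value, $p_1=0$, $p_2=2$ and $H_1(r)=H_2(r)=\sqrt r$. The primal value is $1$. The conjugate of $\lambda\sqrt r$ is infinite at every positive argument, so the dual of [18] has value $0$. In contrast, $z=(1,-1)$ gives $\ell(z)=2$ and $\Theta(\{1,2\},z)=1$.

## 4 Duality results for infinitely many demand points

### 4.1 Geometrically constrained problems with gauges in locally convex spaces

Now let $T$ be arbitrary. Theorem 3.1, applied to the finite subfamilies, gives

$$v(D_T)=\sup\{v(P_I):\emptyset\ne I\subseteq T\text{ finite}\}. \tag{6}$$

Dual attainment cannot be expected. For $X=S=\mathbb R$ with the absolute value, $T=(-1,1)$, $p_t=t$ and $H_t(r)=r$, every finite subproblem has a value below $v(P_T)=1$. The question is therefore whether the two values agree.

In this subsection we make the following assumption.

**(B)** The set $\{p_t:t\in T\}$ is bounded. Moreover, there are a non-empty finite set $T_0\subseteq T$ and $M>0$ such that $\gamma_t\le M\Gamma$ for all $t\in T$, where $\Gamma:=\max_{s\in T_0}\gamma_s$.

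It holds for finite $T$, and more generally for bounded demand sets with finitely many different gauges. With $b:=\sup_t\max\{\Gamma(p_t),\Gamma(-p_t)\}<+\infty$, sublinearity gives

$$\Gamma(x)\le\max_{s\in T_0}d_s(x)+b,\qquad d_t(x)\le M(\Gamma(x)+b),\qquad d_t(x)-d_t(y)\le M\Gamma(x-y). \tag{7}$$

We call the costs *admissible* if every $h_t$ is nondecreasing and unbounded above and the family is equicontinuous on bounded intervals. The last condition means that for all $R,\eta>0$ there is $\varepsilon>0$ with

$$h_t(r+\varepsilon)-h_t(r)\le\eta\qquad(t\in T,\ 0\le r\le R).$$

The set-up costs are arbitrary. A typical case is $h_t=w_th$, where $h$ is continuous, nondecreasing and unbounded and the weights $w_t>0$ are bounded above.

**Definition 4.1.** *A ladder for $(\gamma_t,p_t)_{t\in T}$ consists of numbers $\alpha<\beta$ and sequences $(x_k)$ in $X$, $(t_m)$ in $T$ and $(z_m)$ in $X^*$ such that $\sup_k\Gamma(x_k)<+\infty$, $\sigma_{t_m}(z_m)\le1$ for all $m$, and*

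$$\gamma_{t_m}(x_k-p_{t_m})\le\alpha\quad\text{for }k>m,\qquad\langle z_m,x_k-p_{t_m}\rangle\ge\beta\quad\text{for }k\le m. \tag{8}$$

The definition involves neither $S$ nor the costs. For $m<k$ it gives $d_{t_m}(x_k)\le\alpha<\beta\le d_{t_k}(x_k)$. Hence the indices $t_m$ are distinct, and a finite family has no ladder.

**Theorem 4.1.** *(zero duality gap) Under assumption (B), the following statements are equivalent.*

*(i) $v(P_T)=v(D_T)$ for every non-empty convex set $S$ and all admissible costs.*

*(ii) $v(P_T)=v(D_T)$ for every non-empty closed convex set $S$, for $h_t(r)=r$ and for all bounded families of set-up costs $a_t\ge0$.*

*(iii) The family $(\gamma_t,p_t)_{t\in T}$ has no ladder.*

**Proof.** Clearly (i) implies (ii).

(ii) ⇒ (iii). Suppose that a ladder exists. Then $\alpha\ge0$, and $R:=\sup_{k,t}d_t(x_k)$ is finite by (7). Let $S$ be the closed convex hull of $\{x_k:k\in\mathbb N\}$. Put $a_t=R$ if $t$ is one of the $t_m$, and $a_t=0$ otherwise.

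For finite $I\subseteq T$ and large $k$, the point $x_k$ shows that $v(P_I)\le R+\alpha$. So $v(D_T)\le R+\alpha$ by (6). On the other hand, every $x\in\operatorname{conv}\{x_1,\dots,x_m\}$ satisfies

$$d_{t_m}(x)\ge\langle z_m,x-p_{t_m}\rangle\ge\beta .$$

The objective $F$ is continuous by (7). Therefore $v(P_T)\ge R+\beta$, contradicting (ii).

(iii) ⇒ (i). Suppose that $v(D_T)<c<c'<v(P_T)$ for some convex set $S$ and some admissible costs. We construct a ladder in three steps.

*Step 1: passing from costs to radii.* The set

$$S_0:=\{x\in S:H_s(d_s(x))\le c\text{ for all }s\in T_0\}$$

is convex, and it is non-empty by (6). Since the $h_s$ are unbounded, the functions $d_s$ with $s\in T_0$ are bounded on $S_0$. By (7), $\Gamma$ is bounded on $S_0$, and there is $R>0$ with $d_t\le R$ on $S_0$ for all $t\in T$. As $H_t$ is continuous and $H_t(0)\le v(D_T)<c$, we can define

$$\rho_t:=\max\{r\in[0,R]:H_t(r)\le c\}.$$

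Applying (6) to $I\cup T_0$, we find that

$$\text{for every finite }I\subseteq T\text{ there is }x\in S_0\text{ with }d_t(x)\le\rho_t\text{ for all }t\in I. \tag{9}$$

By equicontinuity there is $\varepsilon>0$ with $H_t(\rho_t+2\varepsilon)\le c'$ for all $t$. Since $c'<v(P_T)$,

$$\text{for every }x\in S_0\text{ there is }t\in T\text{ with }d_t(x)>\rho_t+2\varepsilon. \tag{10}$$

*Step 2: an auxiliary sequence.* Choose $y_1\in S_0$, and suppose that $y_1,\dots,y_j$ have been chosen. Call a set $B\subseteq\mathbb N$ with $\max B=j$ *marked* if there are $t\in T$ and $z\in X^*$ with $\sigma_t(z)\le1$ and

$$\langle z,y_i-p_t\rangle>\rho_t+\varepsilon\qquad\text{for all }i\in B.$$

For each such $B$, fix one pair $(t_B,z_B)$ with this property. Only finitely many sets have been marked so far. By (9) we can choose $y_{j+1}\in S_0$ such that

$$d_{t_B}(y_{j+1})\le\rho_{t_B}\qquad\text{for all marked }B\subseteq\{1,\dots,j\}. \tag{11}$$

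Let $\mathcal B$ consist of the empty set and all sets marked during this induction. It is closed under taking subsets.

*Step 3: extracting the ladder.* Let $\lambda$ be a finitely supported probability measure on $\mathbb N$. Apply (10) and (1) to the point $\sum_j\lambda_jy_j\in S_0$. This gives $t$ and $z$ with $\sigma_t(z)\le1$ and

$$\sum_j\lambda_j\big(\langle z,y_j-p_t\rangle-\rho_t\big)>2\varepsilon .$$

Each bracket is at most $R$. Let $B$ be the set of those $j$ in the support of $\lambda$ for which the bracket exceeds $\varepsilon$. Then $B\in\mathcal B$ and $2\varepsilon<R\lambda(B)+\varepsilon$, so $\lambda(B)>\varepsilon/R$.

By Lemma 2.1 there are $j_1<j_2<\dots$ such that every set $B_m=\{j_1,\dots,j_m\}$ is marked. Put $x_k=y_{j_k}$, $t_m=t_{B_m}$ and $z_m=z_{B_m}$. By (11) and the choice of these pairs,

$$d_{t_m}(x_k)\le\rho_{t_m}\quad(k>m),\qquad\langle z_m,x_k-p_{t_m}\rangle>\rho_{t_m}+\varepsilon\quad(k\le m).$$

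These inequalities persist if we pass to the same subsequence in all three sequences. Since $\rho_{t_m}\in[0,R]$, we may assume that all $\rho_{t_m}$ lie in one interval $[\alpha-\varepsilon/2,\alpha]$. Then (8) holds with $\beta=\alpha+\varepsilon/2$. As $\Gamma$ is bounded on $S_0$, we have found a ladder. □

In the absence of ladders, optimality can be certified to any accuracy by finitely many demand points. We state the conditions for linear costs.

**Corollary 4.1.** *(optimality conditions) Assume that (B) holds, that there is no ladder, and that $h_t(r)=w_tr$ with $0<w_t\le W$ for all $t$. A point $\bar x\in S$ with $F(\bar x)<+\infty$ solves $(P_T)$ if and only if, for each $\varepsilon>0$, there are a finite set $I\subseteq T$, $\lambda\in\Lambda_I$ and $z_t\in X^*$ with $\sigma_t(z_t)\le\lambda_tw_t$ $(t\in I)$ such that*

*(i) $\sum_{t\in I}\big(\langle z_t,\bar x-p_t\rangle+\lambda_ta_t\big)\ge F(\bar x)-\varepsilon$,*

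*(ii) $\sum_{t\in I}\langle z_t,x-\bar x\rangle\ge-\varepsilon$ for all $x\in S$.*

**Proof.** If $\bar x$ is optimal, then Theorem 4.1, (3) and (1) provide $I$, $\lambda$ and $z$ with

$$F(\bar x)-\varepsilon\le\ell(z)+\sum_{t\in I}\lambda_ta_t\le\sum_{t\in I}\big(\langle z_t,\bar x-p_t\rangle+\lambda_ta_t\big)\le F(\bar x).$$

Both conditions follow. Conversely, adding (i) and (ii) and using (1) gives $F(x)\ge F(\bar x)-2\varepsilon$ for all $x\in S$. □

### 4.2 Geometrically constrained problems with norms in Banach spaces

From now on $X$ is a Banach space and every $\gamma_t$ is its norm. Assumption (B) then says that the demand points form a bounded set. We call $X$ *gap-free* if $v(P_T)=v(D_T)$ for every bounded family of demand points, every non-empty convex set $S$ and all admissible costs. By a *Chebyshev problem* we mean the special case

$$\inf_{x\in S}\ \sup_{m\in\mathbb N}\|x-p_m\|,$$

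where $(p_m)$ is bounded and $S$ is non-empty, closed, bounded and convex.

For $\xi\in X^{**}$ and $\varepsilon>0$ define

$$Q_\varepsilon(\xi):=\{x\in X:\|x-p\|\le(1+\varepsilon)\|\xi-p\|\text{ for all }p\in X\}.$$

Its elements are the locations in $X$ that serve every possible demand point almost as well as $\xi$ does.

**Lemma 4.1.** *Let $X$ be gap-free, and let $\xi\in X^{**}\setminus X$ lie in the weak\* closure of a convex set $S\subseteq X$. Then $S\cap Q_\varepsilon(\xi)\neq\emptyset$ for every $\varepsilon>0$.*

**Proof.** We may assume $\varepsilon\le1$. Put $\delta=\operatorname{dist}(\xi,X)>0$ and $R=(1+3/\varepsilon)\|\xi\|$. Consider the location problem with $T=RB_X$, $p_t=t$ and $H_t(r)=r-\|\xi-t\|$. Every dual feasible pair satisfies

$$\ell(z)\le\sum_{t\in I}\langle z_t,\xi-t\rangle\le\sum_{t\in I}\|z_t\|\,\|\xi-t\|.$$

So $r_t=\|\xi-t\|$ is feasible in (2), and $v(P_T)=v(D_T)\le0$. Hence some $x\in S$ satisfies

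$$\|x-p\|\le\|\xi-p\|+\varepsilon\delta\le(1+\varepsilon)\|\xi-p\|\qquad\text{whenever }\|p\|\le R .$$

Taking $p=0$ gives $\|x\|\le2\|\xi\|$. For $\|p\|>R$ it follows that $\|x-\xi\|\le3\|\xi\|\le\varepsilon\|\xi-p\|$, and the triangle inequality gives the required estimate for these $p$ too. □

**Theorem 4.2.** *(zero duality gap) For a Banach space $X$, the following statements are equivalent.*

*(i) $X$ is gap-free.*

*(ii) No Chebyshev problem in $X$ has a duality gap.*

*(iii) There are no numbers $\alpha<\beta$, bounded sequences $(x_k)$, $(p_m)$ in $X$ and functionals $z_m\in B_{X^*}$ with*

$$\|x_k-p_m\|\le\alpha\quad(k>m),\qquad\langle z_m,x_k-p_m\rangle\ge\beta\quad(k\le m). \tag{12}$$

*(iv) For all $\xi\in X^{**}$ and $\varepsilon>0$, the point $\xi$ lies in the weak\* closure of $Q_\varepsilon(\xi)$.*

**Proof.** The implication (i) ⇒ (ii) is trivial, and (iii) ⇒ (i) follows from Theorem 4.1.

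(ii) ⇒ (iii). Given (12), consider the Chebyshev problem with demand points $p_m$ and $S=\overline{\operatorname{conv}}\{x_k:k\in\mathbb N\}$. The first part of the proof of Theorem 4.1 applies, and now all set-up costs are equal and can be omitted. It shows that

$$v(D_{\mathbb N})\le\alpha<\beta\le v(P_{\mathbb N}). \tag{13}$$

(i) ⇒ (iv). If $\xi\in X$, then $\xi\in Q_\varepsilon(\xi)$. Otherwise let $V$ be a convex weak\* open neighbourhood of $\xi$. By Goldstine's theorem, $\xi$ lies in the weak\* closure of $V\cap X$. So $V$ meets $Q_\varepsilon(\xi)$ by Lemma 4.1.

(iv) ⇒ (iii). Suppose that (12) holds. Let $\xi\in X^{**}$ be a weak\* cluster point of $(x_k)$. Let $(z,c)$ be a cluster point of $(z_m,\langle z_m,p_m\rangle)$ in $X^*\times\mathbb R$, where $X^*$ carries the weak\* topology.

The second part of (12) gives $\langle z,x_k\rangle-c\ge\beta$ for all $k$. Hence $\langle z,\xi\rangle-c\ge\beta$.

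The first part gives $\|\xi-p_m\|\le\alpha$ for all $m$. Every $x\in Q_\varepsilon(\xi)$ thus satisfies $\langle z_m,x-p_m\rangle\le(1+\varepsilon)\alpha$ for all $m$, and so $\langle z,x\rangle-c\le(1+\varepsilon)\alpha$. By (iv), the same bound holds with $\xi$ in place of $x$. Therefore $\beta\le(1+\varepsilon)\alpha$ for all $\varepsilon>0$, a contradiction. □

We now apply this to two classes of spaces. A Banach space is *L-embedded* if $X^{**}=X\oplus X_s$ for a subspace $X_s$ such that $\|u+\zeta\|=\|u\|+\|\zeta\|$ for all $u\in X$ and $\zeta\in X_s$. Examples are the spaces $L^1(\mu)$ and all preduals of von Neumann algebras, such as the trace class (see [9, Chapter IV]). This decomposition was used for unconstrained Chebyshev centres in [1].

A Banach space is *stable* in the sense of Krivine and Maurey [11] if

$$\lim_{k,\mathcal U}\lim_{m,\mathcal V}\|x_k-p_m\|=\lim_{m,\mathcal V}\lim_{k,\mathcal U}\|x_k-p_m\|$$

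for all bounded sequences and all ultrafilters $\mathcal U,\mathcal V$ on $\mathbb N$. Examples are the spaces $L^q(L^r)$ with $1\le q,r<\infty$.

**Corollary 4.2.** *Reflexive spaces, L-embedded spaces and stable spaces are gap-free. Closed subspaces of gap-free spaces are gap-free, and so are $\ell^q$-sums of gap-free spaces for $1<q<\infty$.*

**Proof.** In a reflexive space, (iv) is trivial.

Let $X$ be L-embedded and write $\xi=u+\zeta$ as above. For $x\in u+\|\zeta\|B_X$ and $p\in X$,

$$\|x-p\|\le\|u-p\|+\|\zeta\|=\|\xi-p\|.$$

So $Q_\varepsilon(\xi)$ contains this ball, and (iv) follows from Goldstine's theorem.

If (12) holds, then along free ultrafilters one iterated limit of $\|x_k-p_m\|$ is at most $\alpha$ and the other is at least $\beta$. Thus stable spaces satisfy (iii). Condition (iii) passes to closed subspaces by the Hahn–Banach theorem.

Finally, let $X$ be the $\ell^q$-sum of gap-free spaces $X_j$. Then $X^{**}$ is the $\ell^q$-sum of the $X_j^{**}$. For $\xi=(\xi_j)$, each $x_j\in Q_\varepsilon(\xi_j)$ satisfies $\|x_j\|\le(1+\varepsilon)\|\xi_j\|$. Hence $\prod_jQ_\varepsilon(\xi_j)$ is a bounded subset of $X$, and summing $q$-th powers shows that it is contained in $Q_\varepsilon(\xi)$. On bounded sets the weak\* topology of $X^{**}$ is the product of the weak\* topologies of the factors. This gives (iv). □

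**Remark 4.1.** The equicontinuity of the costs cannot be omitted, even in $\ell^1$. The hyperplane $S=\{x\in\ell^1:\sum_j(1-1/j)x_j=1\}$ has distance $1$ from the origin, and this distance is not attained. Take $T=\mathbb N$, $p_t=0$ and $H_t(r)=t\max\{r-1,0\}$. Then $v(D_T)=0$ and $v(P_T)=+\infty$.

### 4.3 Occurrence and size of the duality gap

Being gap-free is a property of the norm. Nevertheless, it has a consequence that does not change under renorming.

**Theorem 4.3.** *Every gap-free Banach space is weakly sequentially complete.*

**Proof.** Suppose that $(y_k)$ is weakly Cauchy but not weakly convergent. Then it converges weak\* to some $\xi\in X^{**}\setminus X$. By Lemma 4.1 we can choose

$$x_j\in\operatorname{conv}\{y_k:k\ge j\}\cap Q_{2^{-j}}(\xi),\qquad j\in\mathbb N.$$

Then $x_j\to\xi$ weak\*, and by homogeneity

$$\|p+sx_j\|\le(1+2^{-j})\|p+s\xi\|\qquad(p\in X,\ s\in\mathbb R). \tag{14}$$

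We construct a functional that does not converge along $(x_j)$. Put $j_1=1$. Since $\xi\notin X$, there is $z_1\in X^*$ with $\langle z_1,\xi-x_1\rangle=1$. Given $j_n$ and $z_n$, choose $j_{n+1}>j_n$ with

$$|\langle z_n,\xi-x_{j_{n+1}}\rangle|\le2^{-n-1}. \tag{15}$$

Let $E_n=\operatorname{span}\{x_{j_1},\dots,x_{j_{n+1}}\}$. On $E_n\oplus\mathbb R\xi$ consider the functional

$$p+s\xi\mapsto\langle z_n,p+sx_{j_n}\rangle .$$

By (14) and $j_n\ge n$, its norm is at most $(1+2^{-n})\|z_n\|$. Helly's lemma yields $z_{n+1}\in X^*$ such that

$$z_{n+1}=z_n\text{ on }E_n,\qquad\langle z_{n+1},\xi\rangle=\langle z_n,x_{j_n}\rangle,\qquad\|z_{n+1}\|\le(1+2^{-n})^2\|z_n\|.$$

Put $\delta_n=|\langle z_n,\xi-x_{j_n}\rangle|$. Then $\delta_1=1$, and by (15),

$$\delta_{n+1}=|\langle z_n,x_{j_n}-x_{j_{n+1}}\rangle|\ge\delta_n-2^{-n-1}.$$

Hence $\delta_n\ge1/2$ for all $n$.

The sequence $(z_n)$ is bounded, so it has a weak\* cluster point $z$. All $z_m$ with $m\ge n$ agree on $E_n$, and therefore $z=z_n$ on $E_n$. Thus $|\langle z,x_{j_n}-x_{j_{n+1}}\rangle|\ge1/2$ for all $n$. This contradicts the convergence of $\langle z,x_j\rangle$. □

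**Corollary 4.3.** *(a) If a Banach space is not weakly sequentially complete, then under every equivalent norm some Chebyshev problem has a duality gap. This applies to $c_0$, $C[0,1]$ and $L^\infty[0,1]$.*

*(b) A Banach space containing no isomorphic copy of $\ell^1$ is gap-free if and only if it is reflexive.*

**Proof.** Part (a) follows from Theorems 4.2 and 4.3. In (b), every bounded sequence has a weakly Cauchy subsequence by Rosenthal's theorem [15]. If the space is gap-free, this subsequence converges weakly, so the space is reflexive by the Eberlein–Šmulian theorem. The converse is part of Corollary 4.2. □

**Remark 4.2.** Corollary 4.2 and Theorem 4.3 give a common proof of two known facts. Stable spaces are weakly sequentially complete (Guerre and Lapresté [8]), and so are L-embedded spaces (Godefroy; see [9, Chapter IV]).

It remains to determine how large the gap can be.

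**Theorem 4.4.** *(size of the gap) Let $X$ be a Banach space.*

*(a) If $H_t(r)=w_tr+a_t$ with $0<w_t\le W$ and $a_t\ge0$ for all $t$, then $v(P_T)\le3\,v(D_T)$.*

*(b) If $X$ is not reflexive, then for some equivalent norm there is a Chebyshev problem with primal value $3$ and dual value $1$.*

*In particular, $X$ is gap-free under all equivalent norms if and only if it is reflexive.*

**Proof.** (a) We may assume that $v(D_T)$ is finite. Let $c>v(D_T)$ and $\rho_t=(c-a_t)/w_t$. By (6), $\rho_t\geq0$, and any two of the balls $p_t+\rho_tB_X$ have a common point in $S$. Given $\varepsilon>0$, choose $s\in T$ with $\rho_s\le\inf_t\rho_t+\varepsilon$ and $x\in S$ with $\|x-p_s\|\le\rho_s$. For every $t\in T$,

$$\|x-p_t\|\le\rho_s+\|p_s-p_t\|\le2\rho_s+\rho_t\le3\rho_t+2\varepsilon .$$

Since $a_t\ge0$, this gives $F(x)\le3c+2\varepsilon W$. Let $\varepsilon\downarrow0$ and $c\downarrow v(D_T)$.

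(b) Choose $e\in X$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$. The kernel of $e^*$ is not reflexive. Take sequences $(u_k)$ and $(f_j)$ for this kernel as in James' criterion, and extend the $f_j$ to $X$ by $\langle f_j,e\rangle=0$. The extended functionals remain uniformly bounded. Put

$$x_k=u_{2k},\qquad p_m=u_{2m+1}-e,\qquad z_m=e^*-2f_{2m+1}.$$

Then

$$\langle z_m,x_k-p_l\rangle=1-2\langle f_{2m+1},u_{2k}-u_{2l+1}\rangle .$$

If $k>l$, the last pairing is $0$ or $1$, so $|\langle z_m,x_k-p_l\rangle|=1$ for all $m$. If $k\le l=m$, it is $-1$, so $\langle z_m,x_k-p_m\rangle=3$.

Choose $\eta>0$ with $\eta\|x_k-p_l\|\le1$ for all $k,l$, and define the equivalent norm

$$\|x\|':=\max\Big\{\eta\|x\|,\ \sup_m|\langle z_m,x\rangle|\Big\}.$$

For this norm the $z_m$ lie in the dual unit ball, and (12) holds with $\alpha=1$ and $\beta=3$. By (13), the associated Chebyshev problem has dual value at most $1$ and primal value at least $3$. By (a), both bounds are equalities.

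The last assertion follows from (b) and Corollary 4.2. □

We close with a problem in which the factor three appears for a standard norm.

**Example 4.1.** Let $X$ be the space of convergent real sequences with the supremum norm. Take $S=\{x:\lim_jx_j=-1\}$, $H_m(r)=r$ and $p_m=2e_m$, where $e_m$ is the $m$-th unit vector. Every $x\in S$ satisfies

$$\sup_m\|x-p_m\|\ge\lim_m|x_m-2|=3.$$

On the other hand, the sequence whose first $k$ entries are $1$ and whose remaining entries are $-1$ belongs to $S$ and has distance $1$ from $p_1,\dots,p_k$. By (6) and Theorem 4.4(a), the primal value is $3$ and the dual value is $1$.
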